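# Conflict-Free Multi-task Learning by Residual Calibration: Exact Minimax Regret for Convex Losses with Bounded Batch Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient manipulation aims to keep a shared update from harming individual tasks. The regret bound of Chai et al. for MoCoGrad contains the sum of the calibration strengths, so it gives $O(\sqrt T)$ regret only if calibration fades, and it does not exclude conflicting updates. We address both limitations for convex losses. Our method, ReCoGrad, takes any manipulation rule and makes an update that is, to first order, at least as good for every task on the current batch. If gradients and rule outputs are bounded, and the gradient spans of consecutive batches have cosine at most $c<1$, its regret on the total loss is $O(\sqrt T)$ at constant calibration strength. For conflict-free updates, total gradients of norm at most $G$ and comparators within distance $D$, we determine the minimax regret against adaptive adversaries in dimension at least three. It equals $GD(\sum_{s,t\le T}c^{|s-t|})^{1/2}$, and ReCoGrad attains it. For smooth losses and i.i.d. batches, under boundedness and a nondegeneracy condition on the noise, no step increases any task's batch loss, and the expected regret bound is that of SGD plus $O(\log T)$. With Robbins–Monro steps, the iterates converge almost surely to a minimizer.**

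***Index Terms*—multi-task learning, gradient manipulation, task conflicts, minimax regret**

## I. Introduction

Multi-task learning (MTL) trains one model on several losses. A step along the summed gradient may increase some of them, and many methods alter the step to prevent this [1]–[5]. Such alterations introduce a bias, which can destroy convergence on the total loss.

Chai et al. [1] proposed MoCoGrad, which calibrates a conflicting gradient with the normalized momentum of another task. For step sizes $\mu_t$ and calibration strengths $\lambda_t$, their Theorem 3 bounds the regret by

$$O\Big(\frac1{\mu_T}+\sum_{t\le T}\lambda_t+\sum_{t\le T}\mu_t\Big),\tag{1}$$

with problem constants suppressed. The proof of their Theorem 2 also asserts that no task loss increases in any step [1, Eq. (15)].

This analysis has two limitations. 1) The $O(\sqrt T)$ rate is obtained with $\lambda_t\propto1/\sqrt t$. For the constant $\lambda$ used in practice, (1) is linear in $T$. 2) Descent on every task and sublinear regret are incompatible in general. With the fixed losses $\theta^2$ and $(\theta-1)^2$, any path from $0$ to the minimizer $1/2$ of their sum raises the first loss.

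We show that the incompatibility disappears when gradients vary from batch to batch. A movement forbidden by one batch can be stored and carried out during later ones. We call the resulting method Residual-calibrated Conflicting Gradients (**ReCoGrad**). Our contributions, all for convex losses, are the following.

- We introduce the *batch overlap*. If it is bounded away from one and gradients are bounded, ReCoGrad gives every task at least the first-order progress of MoCoGrad with constant $\lambda$, and has $O(\sqrt T)$ regret (Theorem 1 and Corollary 1). MoCoGrad itself can have linear regret under this condition.
- We prove that the bound is exactly optimal, including its constant, against adaptive adversaries in dimension at least three. This gives the minimax regret of conflict-free learning (Theorem 2).
- For smooth losses we combine actual descent of every batch loss with $O(\sqrt T)$ regret. Theorem 3 treats arbitrary sequences with bounded overlap and a descent margin. Theorem 4 treats i.i.d. batches with nondegenerate noise and also proves convergence of the iterates.

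The per-task guarantees concern the current batch. By the example above, they cannot hold for population losses in general.

## II. Related Work

### A. Gradient Manipulation

MGDA [2], Nash-MTL [4], UPGrad [5] and two-task PCGrad [3] produce conflict-free steps in the span of the current gradients. With exact gradients, Quinton and Rey [5] prove that UPGrad reaches the Pareto front of smooth convex problems, under conditions that include bounded weights. Hu et al. [6] give Pareto-stationarity rates for all non-conflicting convex combinations of gradients. CAGrad [7] can converge to a stationary point of the average loss, but its steps may then conflict.

With a single noisy batch per step, MGDA, PCGrad and CAGrad can fail to converge [8], [9]. Zhou et al. [8] and Fernando et al. [9] restore convergence by averaging weights or gradients, and Chen [10] sharpens the rates of stochastic MGDA and its momentum variants. These results target Pareto criteria, and the averaged steps need not be conflict-free on the current batch. We know of no earlier sublinear regret bound on the total loss for a method that is conflict-free on every batch.

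### B. Error Feedback and Online Learning

Our method combines the projection used in GEM [11] with error feedback, which stores the discarded part of a gradient for later use [12], [13]. The virtual-iterate analysis, and the fact that its error is of lower order for smooth stochastic problems, come from the error-feedback literature. There, a compressor is assumed to be contractive. A conflict projection may discard the whole gradient, so contraction must instead come from the differences between batches.

Our lower bound extends the orthogonal adversary of Abernethy et al. [14], whose value $GD\sqrt T$ is the case of zero overlap. Corollary 2 is related to blocking for switching-constrained learning [15].

## III. Task Conflicts Analysis

### A. Problem Formulation

There are $K\ge2$ tasks. In round $t$ the learner holds $\theta_t\in\mathbb R^n$ and receives convex differentiable batch losses $f_{1,t},\dots,f_{K,t}$ on $\mathbb R^n$. Write
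$$g_{i,t}=\nabla f_{i,t}(\theta_t),\qquad g_t=\sum_i g_{i,t},\qquad \Delta_t=\theta_{t+1}-\theta_t.$$
The regret against $u\in\mathbb R^n$ is

$$R_T(u)=\sum_{t=1}^T\sum_{i=1}^K\big(f_{i,t}(\theta_t)-f_{i,t}(u)\big).$$

A *reference rule* proposes a direction $d_t$, using any information available up to and including round $t$.

**Definition 1 (Domination).** *The update $\Delta_t$ dominates the reference step $-\mu_td_t$ if*
$$\langle g_{i,t},\Delta_t\rangle\le-\mu_t\langle g_{i,t},d_t\rangle\quad\text{for every }i.$$
*It is conflict-free if it dominates the zero step.*

### B. Batch Overlap

**Definition 2 (Batch overlap).** *Let $V_t=\operatorname{span}\{g_{1,t},\dots,g_{K,t}\}$, with orthogonal projector $P_t$. For $t\ge2$ the overlap is*
$$\omega_t=\max\{\langle x,y\rangle:\ x\in V_{t-1},\ y\in V_t,\ \|x\|\le1,\ \|y\|\le1\}.$$

For nonzero spans, $1-\omega_t$ is the smallest gradient conflict degree, in the sense of [1], between a vector of $V_{t-1}$ and a vector of $V_t$. We have $\omega_t<1$ exactly when $V_{t-1}\cap V_t=\{0\}$. This holds, for example, when the $2K$ gradients of the two batches are linearly independent.

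### C. Linear Regret of Existing Rules

MoCoGrad moves along $g_t$ plus at most $K$ terms of the form $\lambda\|g_{j,t}\|m_j/\|m_j\|$, one for each task that conflicts with some task $j$. As in Algorithm 1 of [1], $m_j$ is the exponential average of the past gradients of task $j$, with parameter $\beta$ and initial value zero. A term with $m_j=0$ is omitted.

**Proposition 1.** *Let $K=2$, $n\ge2T+1$, $\theta_1=0$ and $D>0$.*

*(a) Fix $\lambda\in(0,1]$ and $\beta\in(0,1)$. There are $\varepsilon>0$ and $c<1$, independent of $T$, and linear losses with bounded gradients and $\omega_t=c$, on which MoCoGrad with any steps $\mu_t\in(0,D]$ has regret at least $\varepsilon DT/2$ against a point of norm $D$.*

*(b) For each $c\in(0,1)$ there are linear losses with $\|g_t\|=1$ and $\omega_t=c$ on which every conflict-free learner with $\Delta_t\in V_t$ has regret $\sqrt c\,DT$ against a point of norm $D$.*

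*Proof.* Let $v,h_1,h_1',\dots,h_T,h_T'$ be orthonormal.

(a) Put $\alpha=\sqrt{2(1+\beta)/(2+\beta)}>1$ and $\varepsilon=\lambda(\alpha-1)/3<1/6$. Take
$$g_{1,t}=v+h_t,\qquad g_{2,t}=-(1+\varepsilon)v+\varepsilon h'_t.$$
These gradients always conflict. The overlap is $\|P_tv\|^2$, a constant below one because $v\notin V_t$.

For $t\ge3$, the normalized weights in $m_1$ are at most $1/(1+\beta)$, and so is the sum of their squares. Hence the $v$-component of $\|g_{1,t}\|m_1/\|m_1\|$ is at least $\alpha$. Since $\|g_{2,t}\|\le1+2\varepsilon$, the direction $d_t$ of MoCoGrad satisfies
$$\langle v,d_t\rangle\ge-\varepsilon+\lambda(\alpha-1-2\varepsilon)\ge0.$$
Also $\langle v,d_1\rangle=-\varepsilon$ and $\langle v,d_2\rangle\ge-2\varepsilon$. Thus $\langle v,\theta_t\rangle\le3\varepsilon D\le D/2$ for all $t$. As $\theta_t\perp h_t,h'_t$, each round contributes $\varepsilon(D-\langle v,\theta_t\rangle)\ge\varepsilon D/2$ to $R_T(Dv)$.

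(b) Take $g_t=\sqrt c\,v+\sqrt{1-c}\,h_t$, $g_{1,t}=2g_t$ and $g_{2,t}=-g_t$. The only conflict-free step in $V_t$ is zero. Therefore $R_T(-Dv)=\sqrt c\,DT$. □

Part (b) covers every conflict-free reweighting of the current gradients, however the weights are chosen. A successful update has to leave their span.

## IV. Methodology

### A. Preliminaries and Notations

Norms are Euclidean, and $\Pi_A$ denotes projection onto a closed convex set $A$. For a parameter $L\ge0$, define

$$q_{i,t}(\Delta)=\langle g_{i,t},\Delta\rangle+\tfrac L2\|\Delta\|^2,$$
$$A_t=\{\theta_t+\Delta:\ q_{i,t}(\Delta)\le q_{i,t}(-\mu_td_t)\text{ for all }i\}.$$

The set $A_t$ is closed and convex, and contains the reference point $p_t=\theta_t-\mu_td_t$. For $L=0$ it describes exactly the dominating updates. If the losses are $L$-smooth, meaning that their gradients are $L$-Lipschitz, then $\theta_{t+1}\in A_t$ implies

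$$f_{i,t}(\theta_{t+1})-f_{i,t}(\theta_t)\le q_{i,t}(-\mu_td_t)\quad\text{for all }i.\tag{2}$$

The right side is zero for $d_t=0$. The MGDA direction is the shortest vector in $\operatorname{conv}\{g_{i,t}\}_i$. For that choice of $d_t$, the right side is at most $-\mu_t\|d_t\|^2/2$ whenever $\mu_tL\le1$.

### B. ReCoGrad

ReCoGrad keeps an auxiliary point $z_t$ that accumulates the unmodified gradients. The model moves as close to that point as the current batch permits.

**Algorithm 1** Training with ReCoGrad

> **Input:** closed convex $\Theta\subseteq\mathbb R^n$, $\theta_1\in\Theta$, steps $\mu_t$, parameter $L\ge0$, a reference rule.
>
> Set $z_1=\theta_1$. For $t=1,2,\dots$:
>
> 1. Compute $g_{1,t},\dots,g_{K,t}$ at $\theta_t$, and the reference direction $d_t$.
> 2. Set $z_{t+1}=\Pi_\Theta(z_t-\mu_tg_t)$.
> 3. Set $\theta_{t+1}=\Pi_{A_t}(z_{t+1})$.

Only $z_t$ is confined to $\Theta$. Define the *residual* $r_t=\theta_t-z_t$. For $L=0$, $\Theta=\mathbb R^n$ and a constant step $\mu$, the vector $M_t=r_t/\mu$ acts as a momentum, and the algorithm reads

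$$\hat g_t=\arg\min_x\big\{\|x-g_t-M_t\|:\ \langle g_{i,t},x-d_t\rangle\ge0\text{ for all }i\big\},$$
$$\theta_{t+1}=\theta_t-\mu\hat g_t,\qquad M_{t+1}=M_t+g_t-\hat g_t.\tag{3}$$

### C. Theoretical Analysis of ReCoGrad

Put $e_t=z_t-z_{t+1}-\mu_td_t$, so that $p_t-z_{t+1}=r_t+e_t$. If $\Theta=\mathbb R^n$, then $e_t=\mu_t(g_t-d_t)$. In general $\|e_t\|\le\mu_t(\|g_t\|+\|d_t\|)$.

**Lemma 1.** *In every round,*

$$\|r_{t+1}\|^2\le\langle r_{t+1},r_t+e_t\rangle,\qquad\|\theta_{t+1}-p_t\|\le\|r_t+e_t\|.\tag{4}$$

*If $L=0$, or if $0\notin\operatorname{conv}\{g_{i,t}+L\Delta_t\}_i$, then $-r_{t+1}\in\operatorname{cone}\{g_{i,t}+L\Delta_t\}_i$.*

*Proof.* Since $p_t\in A_t$, the projection inequality gives $\langle r_{t+1},p_t-\theta_{t+1}\rangle\ge0$. Substituting $p_t-\theta_{t+1}=r_t+e_t-r_{t+1}$ proves the first inequality. The second is nonexpansiveness of $\Pi_{A_t}$.

The last claim is the KKT condition for the projection. It holds for $L=0$ because the constraints are affine. In the other case, the hypothesis excludes a zero multiplier on the objective in the Fritz John conditions. □

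We first treat arbitrary loss sequences.

**Assumption 1.** *For given numbers $G_t>0$, $E_t\ge0$ and $c_t\in[0,1]$,*
$$\|g_t\|\le G_t,\qquad\|g_t-d_t\|\le E_t,\qquad\omega_t\le c_t.$$

Define

$$a_1=0,\qquad a_{t+1}=c_{t+1}(a_t+E_t),\qquad W_T=\sum_{t=1}^T(G_t^2+2G_ta_t).\tag{5}$$

**Theorem 1 (Regret of ReCoGrad).** *Run Algorithm 1 with $L=0$, $\Theta=\mathbb R^n$ and a constant step $\mu$. Every update dominates the reference step. Under Assumption 1, for all $u\in\mathbb R^n$,*

$$R_T(u)\le\frac{\|u-\theta_1\|^2}{2\mu}+\frac\mu2W_T.\tag{6}$$

*Proof.* Domination holds by construction. By Lemma 1, $r_{t+1}\in V_t$. Hence (4) and Definition 2 give

$$\|r_{t+1}\|\le\|P_tr_t\|+\|e_t\|,\qquad\|P_{t+1}r_{t+1}\|\le c_{t+1}\|r_{t+1}\|.\tag{7}$$

Since $r_1=0$ and $\|e_t\|\le\mu E_t$, induction yields $\|P_tr_t\|\le\mu a_t$. As $g_t\in V_t$, we obtain $\langle g_t,r_t\rangle\le\mu G_ta_t$.

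By convexity, $R_T(u)\le\sum_t\langle g_t,z_t-u\rangle+\sum_t\langle g_t,r_t\rangle$. Summing the identity
$$2\mu\langle g_t,z_t-u\rangle=\|z_t-u\|^2-\|z_{t+1}-u\|^2+\mu^2\|g_t\|^2$$
therefore gives

$$R_T(u)\le\frac{\|u-\theta_1\|^2}{2\mu}+\frac\mu2\sum_t\|g_t\|^2+\sum_t\langle g_t,r_t\rangle,\tag{8}$$

and (6) follows. □

**Corollary 1 (Constant calibration).** *Suppose $\|g_{i,t}\|\le G/K$ and $\omega_t\le c<1$. Let the reference rule be MoCoGrad with constant $\lambda$, and take $L=0$.*

*(a) With $\Theta=\mathbb R^n$ and a suitable constant step, for all $\|u-\theta_1\|\le D$,*
$$R_T(u)\le GD\sqrt{T\Big(1+\frac{2\lambda c}{1-c}\Big)}.$$

*(b) If $\Theta$ has diameter at most $D$ and the steps are nonincreasing, then for all $T$ and $u\in\Theta$,*
$$R_T(u)\le\frac{D^2}{2\mu_T}+G^2\Big(\frac12+\frac{(2+\lambda)c}{1-c}\Big)\sum_{t=1}^T\mu_t.$$

*Proof.* (a) Take $G_t=G$ and $E_t=\lambda G$. Then $a_t\le\lambda Gc/(1-c)$, and we minimize (6) over $\mu$.

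(b) Here $\|e_t\|\le(2+\lambda)G\mu_t$. Inequalities (7) still hold and give $\sum_t\|P_tr_t\|\le\frac c{1-c}\sum_t\|e_t\|$. By nonexpansiveness of $\Pi_\Theta$, the identity before (8) holds with "$\le$" and with $\mu_t$ in place of $\mu$. Summation by parts then gives the usual bound [16]
$$\sum_t\langle g_t,z_t-u\rangle\le\frac{D^2}{2\mu_T}+\frac{G^2}2\sum_t\mu_t.$$
Adding $G\sum_t\|P_tr_t\|$ completes the proof. □

Part (b) has the form of (1) with the term $\sum_t\lambda_t$ removed. A cap on the residual preserves $O(\sqrt T)$ regret even if the overlap condition fails.

**Corollary 2 (No overlap assumption).** *In the setting of Theorem 1, assume only $\|g_t\|\le G$ and $\|g_t-d_t\|\le E$. Fix $H\ge1$, and reset $\theta_{t+1}$ to $z_{t+1}$ whenever $\|r_{t+1}\|>\mu HE$. With a suitable constant step,*
$$R_T(u)\le D\sqrt{T(G^2+2HGE)}\quad\text{for all }\|u-\theta_1\|\le D.$$
*All but at most $T/H$ updates dominate the reference step. All of them do if $\omega_t\le1-1/H$ for every $t$.*

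*Proof.* The resets ensure $\|r_t\|\le\mu HE$, so (8) gives the regret bound. By (7), the residual norm grows by at most $\mu E$ per round, so each reset takes more than $H$ rounds to occur. If $\omega_t\le1-1/H$, then $\|r_{t+1}\|\le(1-1/H)\|r_t\|+\mu E$, and the cap is never exceeded. □

Next we show that (6) cannot be improved.

**Theorem 2 (Exact optimality).** *Let $n\ge3$ and $K\ge2$. Fix $\mu>0$ and the numbers in Assumption 1, and take the reference rule $d_t=(1-E_t/G_t)g_t$. Against any learner whose updates dominate $-\mu d_t$, an adversary who sees $\theta_t$ can choose linear losses satisfying Assumption 1 such that, for some $u$,*

$$R_T(u)\ge\frac{\|u-\theta_1\|^2}{2\mu}+\frac\mu2W_T.\tag{9}$$

*Moreover, consider conflict-free learners and adaptive adversaries restricted by $\|g_t\|\le G_t$ and $\omega_t\le c_t$. The minimax value of $\max_{\|u-\theta_1\|\le D}R_T(u)$ is exactly $D\sqrt{W_T}$, computed with $E_t=G_t$. For $G_t=G$ and $c_t=c$, this value is*

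$$GD\Big(\sum_{s,t=1}^Tc^{|s-t|}\Big)^{1/2}.\tag{10}$$

*Proof.* Translate so that $\theta_1=0$. The adversary chooses unit vectors $v_t$ and sets $g_{1,t}=2G_tv_t$ and $g_{2,t}=-G_tv_t$. All other losses are zero. Thus $g_t=G_tv_t$. Write $S_t=\sum_{s\le t}g_s$.

Choose $v_1$ arbitrarily. After seeing $\theta_{t+1}$, choose a unit vector $w_{t+1}$ orthogonal to $v_t$ and $S_t$, with its sign fixed so that $\langle w_{t+1},\theta_{t+1}\rangle\ge0$. This is possible because $n\ge3$. Set
$$v_{t+1}=c_{t+1}v_t+\sqrt{1-c_{t+1}^2}\;w_{t+1}.$$
Assumption 1 then holds with equality.

Let $y_t=\langle v_t,\theta_t\rangle$ and $b_t=\langle v_t,S_{t-1}\rangle$, so $y_1=b_1=0$. Domination for the first two tasks forces $\langle v_t,\Delta_t\rangle=-\mu(G_t-E_t)$. Therefore
$$y_{t+1}\ge c_{t+1}\big(y_t-\mu(G_t-E_t)\big),\qquad b_{t+1}=c_{t+1}(b_t+G_t).$$
By (5) and induction, $y_t+\mu b_t\ge\mu a_t$. Also $\|S_T\|^2=\sum_t(G_t^2+2G_tb_t)$. For $u=-\mu S_T$,

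$$R_T(u)=\sum_tG_ty_t+\mu\|S_T\|^2=\frac{\|u\|^2}{2\mu}+\frac\mu2\sum_tG_t^2+\sum_tG_t(y_t+\mu b_t).$$

This proves (9). The argument is pathwise, so it covers randomized learners.

If $E_t=G_t$, then $d_t=0$, and domination means being conflict-free whatever $\mu$ is. In this case $b_t=a_t$, so $\|u\|=\mu\sqrt{W_T}$. With $\mu=D/\sqrt{W_T}$, inequality (9) gives the lower bound $D\sqrt{W_T}$, and Theorem 1 gives the same upper bound. For constant parameters, $a_t=G\sum_{k=1}^{t-1}c^k$, which yields (10). □

We now pass from first-order effects to the loss values themselves.

**Theorem 3 (Descent on every task).** *Let all $f_{i,t}$ be $L$-smooth, with $L>0$. Run Algorithm 1 with this $L$, with $\Theta=\mathbb R^n$ and a constant step $\mu$. Suppose that in every round*
$$\|g_t\|\le G,\quad\|d_t\|\le B,\quad\|g_t-d_t\|\le E,\quad\omega_t\le c,\quad\operatorname{dist}(0,\operatorname{conv}\{g_{i,t}\}_i)\ge\rho>0.$$
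*If $c<c'<1$ and $4L\mu\big(B+\frac{2E}{1-c'}\big)\le\rho(c'-c)$, then (2) holds in every round, and*

$$R_T(u)\le\frac{\|u-\theta_1\|^2}{2\mu}+\mu T\Big(\frac{G^2}2+\frac{GEc'}{1-c'}\Big).$$

*Proof.* Inequality (2) holds by construction. Let $\eta=(c'-c)/2$. We prove two claims by induction:

- $\|r_t\|\le\mu E/(1-c')$.
- If $r_t\ne0$, then $r_t/\|r_t\|$ is within $\eta$ of a unit vector in $V_{t-1}$.

Both hold for $r_1=0$. Suppose they hold at time $t$. By (4), $\|\Delta_t\|\le\mu(B+2E/(1-c'))$, so $L\|\Delta_t\|\le\rho\eta/2<\rho$. Lemma 1 shows that $-r_{t+1}$ is a nonnegative multiple of $\bar g+L\Delta_t$ for some $\bar g\in\operatorname{conv}\{g_{i,t}\}_i$. The normalization of this vector is within $2L\|\Delta_t\|/\|\bar g\|\le\eta$ of $\bar g/\|\bar g\|\in V_t$. This proves the second claim at time $t+1$.

It follows that $\langle r_{t+1},r_t\rangle\le(c+2\eta)\|r_{t+1}\|\|r_t\|$. By (4), $\|r_{t+1}\|\le c'\|r_t\|+\mu E$, which proves the first claim.

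Finally, $\langle g_t,r_t\rangle\le(c+\eta)G\|r_t\|\le\mu GEc'/(1-c')$. Substitute this into (8). □

In particular, take $d_t=0$, $B=0$ and $E=G$. The step $\mu=\frac DG\sqrt{\frac{1-c'}{(1+c')T}}$ meets the condition for all large $T$. Then no step increases any task's batch loss, and the regret against comparators within distance $D$ is at most $GD\sqrt{T(1+c')/(1-c')}$.

For i.i.d. batches, a qualitative condition replaces the bounds on overlap and margin.

**Assumption 2 (Stochastic setting).** *We have $f_{i,t}=f_i(\cdot\,;\xi_t)$ with i.i.d. $\xi_t$, and each $f_i(\cdot\,;\xi)$ is convex and $L$-smooth, with $L>0$. The total loss $\mathcal L=\mathbb E\sum_if_i(\cdot\,;\xi)$ is finite and has a global minimizer in the compact convex set $\Theta$, whose diameter is at most $D>0$. On $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)\le2D\}$, the total batch gradient is unbiased and has norm at most $G$, and the reference direction has norm at most $B$.*

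**Assumption 3 (No direction is always blocked).** *For every $\theta\in\Theta^+$ and $v\ne0$, with positive probability both*
$$0\notin\operatorname{conv}\{\nabla f_i(\theta;\xi)\}_i\quad\text{and}\quad v\notin\operatorname{cone}\{\nabla f_i(\theta;\xi)\}_i.$$

Assumption 3 holds if $n>K$ and the batch gradients have a joint density at each $\theta$. It also holds if, at each $\theta$, two batches of positive probability have $2K$ linearly independent gradients, since $v$ cannot lie in both spans.

**Lemma 2.** *Under Assumptions 2 and 3 there is $\kappa\in(0,1]$ with the following property. For every $\theta\in\Theta^+$ and unit vector $v$, with probability at least $\kappa$ some unit vector $w$ satisfies*
$$\langle w,v\rangle\ge\kappa,\qquad\langle w,\nabla f_i(\theta;\xi)\rangle\le-2\kappa LD\quad\text{for all }i.$$

*Proof.* Define
$$h(\theta,v,\xi)=\max_{\|w\|=1}\min\Big\{\langle w,v\rangle,\ \min_i\frac{-\langle w,\nabla f_i(\theta;\xi)\rangle}{2LD}\Big\}.$$
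On the event in Assumption 3, the convex hull of the gradients and $-v$ does not contain zero. Strict separation gives $h>0$ on that event. So for each $(\theta,v)$ there is $k>0$ with $\Pr(h\ge2k)\ge k$.

The function $h$ is Lipschitz in $(\theta,v)$, uniformly in $\xi$. Hence $\Pr(h\ge k)\ge k$ on a neighborhood of $(\theta,v)$. Finitely many such neighborhoods cover the product of $\Theta^+$ and the unit sphere. Let $\kappa$ be the smallest of their constants. □

**Theorem 4 (Convergence with i.i.d. batches).** *Suppose Assumptions 2 and 3 hold. Let the steps be positive and nonincreasing, with $\mu_t\to0$ and $\mu_1(G+B)\le D$. Run Algorithm 1 with parameter $L$, replacing $\mu_t$ by zero in any round with $\|r_t\|>D$. Then (2) holds in every round with the step actually used. In particular, for $d_t=0$ no step increases any task's batch loss. Furthermore:*

*(a) There is a constant $C$, independent of $T$, such that for every minimizer $u\in\Theta$,*
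$$\mathbb E R_T(u)\le\frac{D^2}{2\mu_T}+\frac{G^2}2\sum_{t\le T}\mu_t+C\Big(1+\sum_{t\le T}\mu_t^2\Big).$$
*For $\mu_t=\min\{D/(G\sqrt t),\,D/(G+B)\}$, this is at most $\frac32GD\sqrt T+O(\log T)$.*

*(b) If $\sum_t\mu_t=\infty$ and $\sum_t\mu_t^2<\infty$, then almost surely only finitely many steps are replaced by zero, and $\theta_t$ converges to a minimizer of $\mathcal L$.*

*Proof.* Call a round *paused* if $\|r_t\|>D$. In a paused round $e_t=0$, and in any other round $\|e_t\|\le\mu_t(G+B)\le D$. By (4) and induction, $\|r_t\|\le2D$ and $\theta_t\in\Theta^+$ for all $t$.

*Step 1: the residual contracts.* Choose $t_0$ with $\mu_{t_0}B\le\kappa D$, and let $t\ge t_0$. Condition on the past. If $r_t\ne0$, apply Lemma 2 with $v=-r_t/\|r_t\|$, and put $y=\kappa\|r_t\|w$ on its event. In all other cases put $y=0$.

Let $\Delta^0=p_t-\theta_t$. Since $\|\Delta^0\|\le\kappa D$ and $\|y\|\le2\kappa D$,
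$$q_{i,t}(\Delta^0+y)-q_{i,t}(\Delta^0)\le\|y\|\Big(-2\kappa LD+L\|\Delta^0\|+\tfrac L2\|y\|\Big)\le0.$$
Thus $p_t+y\in A_t$, and so $\|r_{t+1}\|\le\|r_t+y\|+\|e_t\|$.

On the event of Lemma 2, $\|r_t+y\|^2\le(1-\kappa^2)\|r_t\|^2$. Therefore $\mathbb E\|r_t+y\|^2\le(1-\kappa^3)\mathbb E\|r_t\|^2$. Write $x_t=(\mathbb E\|r_t\|^2)^{1/2}$ and $\delta=\kappa^3/2$. Minkowski's inequality gives $x_{t+1}\le(1-\delta)x_t+\mu_t(G+B)$. By convexity of the square,
$$x_{t+1}^2\le(1-\delta)x_t^2+\mu_t^2(G+B)^2/\delta.$$
Summing, and using $x_t\le2D$ for $t\le t_0$, we obtain

$$\sum_{t\le T}\mathbb E\|r_t\|^2\le4D^2\Big(t_0+\frac1\delta\Big)+\frac{(G+B)^2}{\delta^2}\sum_{t\le T}\mu_t^2.\tag{11}$$

*Step 2: the residual enters at second order.* Let $\gamma_t=\mathcal L(\theta_t)-\mathcal L(u)\ge0$. The function $\mathcal L$ is convex and $KL$-smooth, with $\nabla\mathcal L(u)=0$. Hence
$$\langle\nabla\mathcal L(\theta_t),\theta_t-u\rangle\ge\gamma_t+\frac{\|\nabla\mathcal L(\theta_t)\|^2}{2KL}.$$
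By Young's inequality, $\langle\nabla\mathcal L(\theta_t),z_t-u\rangle\ge\gamma_t-\frac{KL}2\|r_t\|^2$.

In a paused round, $z_{t+1}=z_t$ and $\gamma_t\le\frac{KL}2(\|r_t\|+D)^2\le2KL\|r_t\|^2$. Pausing is determined by the past. So in both cases the conditional expectation given the past satisfies

$$\mathbb E_t\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\mu_t\gamma_t+4KL\mu_t\|r_t\|^2+\mu_t^2G^2.\tag{12}$$

*Step 3: proof of (a).* Divide (12) by $2\mu_t$, take expectations and sum by parts. Since $\mathbb ER_T(u)=\sum_t\mathbb E\gamma_t$, the bound follows from (11).

*Step 4: proof of (b).* By (11), $\sum_t\|r_t\|^2<\infty$ almost surely. Thus $r_t\to0$, and there are finitely many pauses.

We use the Robbins–Siegmund theorem [17]: if nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le X_t-Y_t+Z_t$ and $\sum_tZ_t<\infty$ almost surely, then $X_t$ converges and $\sum_tY_t<\infty$ almost surely. Apply it to (12) for a countable dense set of minimizers in $\Theta$. Almost surely, $\sum_t\mu_t\gamma_t<\infty$, and by density $\|z_t-u\|$ converges for every minimizer $u\in\Theta$.

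Since $\sum_t\mu_t=\infty$, there is a subsequence along which $\gamma_t\to0$ and $z_t$ converges to some $u'\in\Theta$. As $r_t\to0$, the point $u'$ is a minimizer. The limit of $\|z_t-u'\|$ therefore exists and is zero, and $\theta_t\to u'$. □

For a class that includes multi-task logistic regression, the condition is also necessary.

**Corollary 3 (An exact criterion).** *Let $f_i(\theta;\xi)=\phi(\langle x_i,\theta\rangle)$, where $\phi$ is convex and $\phi'$ is positive and Lipschitz. Let the batches $\xi=(x_1,\dots,x_K)$ be i.i.d. and bounded, with $x_1,\dots,x_K$ almost surely linearly independent. Suppose the minimizers of $\mathcal L$ form a nonempty bounded set. The following are equivalent:*

1. *From every starting point, some conflict-free learner converges almost surely to a minimizer.*
2. *No fixed $v\ne0$ belongs to $\operatorname{cone}\{x_1,\dots,x_K\}$ almost surely.*

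*Proof.* At every $\theta$, the gradients are positive multiples of the $x_i$. So statement 2 implies Assumption 3. Apply Theorem 4(b) with $d_t=0$ and a ball $\Theta$ containing the starting point and a minimizer. The updates satisfy $q_{i,t}(\Delta_t)\le0$ and are therefore conflict-free.

Conversely, if such a $v$ exists, then $\langle v,\theta_t\rangle$ is almost surely nonincreasing for every conflict-free learner. Convergence fails when $\langle v,\theta_1\rangle$ is below the value of $\langle v,\cdot\rangle$ at every minimizer. □

## V. Analysis

### A. The Price of Avoiding Conflicts

For fixed $c<1$, the value (10) is asymptotic to
$$GD\sqrt T\cdot\sqrt{\frac{1+c}{1-c}}.$$
Unrestricted learners have minimax regret $GD\sqrt T$ for every $c$, because gradient descent attains this value and the orthogonal adversary [14] can be given zero overlap. Avoiding all conflicts therefore costs the factor $\sqrt{(1+c)/(1-c)}$ asymptotically. At $c=1$ the value is $GDT$, the same as never moving. In the setting of Theorem 4, the cost appears only in a lower-order term of the bound.

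### B. Computational Cost

ReCoGrad evaluates each task gradient once per round, at the current model. Beyond the reference rule, it stores one extra vector. The projection in (3) reduces to a quadratic program in $K$ nonnegative variables. The overlaps are never computed and affect only the best choice of step size.

### C. Limitations

The results assume convexity, and we report no experiments. The exact value in Theorem 2 is for adaptive adversaries, and attaining it requires a step tuned to $D$ and $W_T$. The constant $C$ in Theorem 4 depends on $\kappa$ and may be large when the noise is weak.

Theorem 4 holds for every bounded reference rule, and the limit always minimizes the total loss. Under its assumptions, the per-batch effects of a rule therefore do not determine the final trade-off among tasks. A different trade-off must be requested by reweighting the losses.

## VI. Conclusions

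Storing the part of the gradient that conflict resolution removes makes full-strength manipulation compatible with $O(\sqrt T)$ regret for convex losses, provided gradients are bounded and the batch overlap stays bounded away from one. This removes the cumulative calibration term from the MoCoGrad bound and attains the exact minimax regret of conflict-free learning. For smooth losses with nondegenerate i.i.d. noise, the same construction converges to a minimizer of the total loss without ever increasing a task's loss on the current batch.
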